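\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{geometry}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\title{On the best possible robustness of discrete time filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden Markov model is known up to an error $q$ on every step. For an arbitrary rate of forgetting we find, up to absolute constants, the smallest filtering error that any algorithm can guarantee uniformly in time. It is attained by a Bayes filter which discards old data. For the rate $k^{-\alpha}$ and uniformly small perturbations, the error is of order $q$ if and only if $\alpha>1/2$, and of order $(q^2\ln(1/q))^\alpha$ if $\alpha<1/2$. The ordinary Bayes filter, in the worst case, breaks down at time $(4\alpha+o(1))q^{-2}\ln(1/q)$. Perturbations which are small only in the mean are treated with the same precision.
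\end{abstract}

\section{Introduction}

A filter computed from a slightly wrong model makes a new error on every step. When do these errors stay small forever? For uniformly mixing signals the answer comes from contraction in the Birkhoff metric or a related contraction \cite{AZ,DG,LGO}; see \cite{CvH} for continuous time. Kleptsyna and Veretennikov \cite{KV16} went beyond uniform mixing. They proved that a perturbation of size $q$ on every step causes a mean error at most $Cq$, provided that the signal is locally mixing and exponentially recurrent and that the observations have a uniformly small influence. They left open slower recurrence, Gaussian noise, and perturbations which are small only locally.

Under qualitative ergodicity there are results without rates and for time averages \cite{BK,vH}; they require tightness of the wrong filter. Among recent quantitative results, \cite{GACM} gives a linear long-run bound under uniform contraction of the prediction--update step, and \cite{DMG} gives time-uniform perturbation bounds for Feynman--Kac models. All of these are sufficient conditions for a given recursion to work.

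We ask what the \emph{best} algorithm can do. Suppose only that the exact and the wrong models forget their past at some rate $\beta$. Theorem \ref{T1} identifies the minimax time-uniform error for every $\beta$ and $q$, up to absolute constants. It covers the perturbations of \cite{KV16}, Gaussian models, and local perturbations. In particular, it gives a necessary and sufficient condition on $\beta$ for the bound $Cq$ to be attainable. Exponential recurrence is far from necessary: in the setting of \cite{KV16}, return times with tails $k^{-3/2-\varepsilon}$ suffice, whatever the observations are.

For this the algorithm has to be changed. Theorem \ref{T2} shows that under polynomial forgetting the ordinary filter has a finite worst-case lifetime, and computes it with the exact constant. It also determines how much accuracy any robust algorithm must lose when the model happens to be right. Theorem \ref{T3} shows that the threshold $\alpha=1/2$ persists for stationary homogeneous models, even with unlimited data to learn from.

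The optimal algorithm is a limited memory filter, a remedy for filter divergence which goes back to Jazwinski \cite{Jaz}. For recent uses of finite windows see \cite{AHT,KY,PT}, and for a related idea in static inference see \cite{MD}. The usual estimate for a window of length $m$ adds the truncation error to the total model error within the window. Here this gives $\beta(m)+q\sqrt m$, which is not of order $q$ even for exponential $\beta$. We instead estimate, on each dyadic time scale, how much the perturbation can change the probability of the rare event that the filter still remembers that scale. We then construct models in which all scales contribute together. Minimax filters have also been studied for linear Gaussian models, with a different, step-by-step quadratic criterion \cite{LN}.

Section \ref{S2} contains the setting, the theorems and the auxiliary results. The lemmata are proved in Section \ref{S3} and the theorems in Sections \ref{S4} and \ref{S5}. Assumptions (A1)--(A5) and Remark 4 of \cite{KV16} are numbered as in its arXiv version of January 2015.

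\section{Setting and Main Results}\label{S2}

The signal $(X_n)_{n\ge0}$ and the observations $(Y_n)_{n\ge1}$ take values in standard Borel spaces. In the exact model, with law $\bQ$, and in the wrong one, with law $\bP$, the pair $(X_n,Y_n)$ is drawn, given the past and $X_{n-1}=x$, from
\[
M^Q_n(x;dx',dy)=Q_n(x,dx')\Psi_n(x',dy),\qquad
M^P_n(x;dx',dy)=P_n(x,dx')\Xi_n(x',dy),
\]
respectively. As in \cite{KV16}, the two models have the same initial law $\mu_0$. The basic example is
\begin{equation}\label{sys}
X_{n}=X_{n-1}+b(X_{n-1})+\xi_{n},\qquad Y_n=h(X_n)+V_n,
\end{equation}
with $\tilde b,\tilde h$ in place of $b,h$ in the wrong model.

We write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|\le 1$ for the total variation distance, and $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ for the squared Hellinger distance. For $0\le s\le n$ put
\[
\nu^P_n=\bP(X_n\in\cdot\,),\quad
\mu^P_{s,n}=\bP(X_n\in\cdot\mid Y_{s+1:n}),\quad
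\bar\mu^P_{s,n}=\bP(X_n\in\cdot\mid X_s,Y_{s+1:n}),
\]
and $\mu_n^P=\mu^P_{0,n}$. The same notation is used for $\bQ$. Thus $\mu^Q_n$ is the exact filter and $\mu^P_n$ is the ordinary wrong filter. The \emph{limited memory filter} $\mu^P_{s,n}$ is the wrong Bayes recursion started at time $s$ from $\nu^P_s$. Conditional laws may be defined arbitrarily on null sets. An \emph{algorithm} is any sequence of probability measures $\hat\mu_n$ depending measurably on $Y_{1:n}$.

\subsection*{Assumptions}

A \emph{rate} is a non-increasing sequence $\beta(k)\in(0,1]$, $k\ge0$, with $\beta(0)=1$. Throughout, $0<q\le1$.

\begin{enumerate}
\item[(F)] \emph{Forgetting.} A model $\bP$ belongs to the class $\cM(\beta)$ if for all $0\le s<n$
\[
\bE_\bP\|\bP(X_n\in\cdot\mid X_s)-\nu^P_n\|\le\beta(n-s),\qquad
\bE_\bP\|\bar\mu^P_{s,n}-\mu^P_{s,n}\|\le\beta(n-s).
\]
\end{enumerate}
This concerns each model under its own law only. The size of the perturbation is measured in one of two ways.
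\begin{enumerate}
\item[(U)] \emph{Uniformly small errors.} For all $n$ and $x$, the measures $M_n^Q(x;\cdot)$ and $M^P_n(x;\cdot)$ are equivalent, and $r_n=dM^Q_n/dM^P_n$ satisfies
\[
\int r_n^\lambda\,dM^P_n(x;\cdot)\le e^{\lambda(\lambda-1)q^2/2},\qquad \lambda\in\mathbb R\setminus(0,1).
\]
\item[(H)] \emph{Errors small in the mean.} For all $n$,
\[
\int H^2\big(M^Q_n(x;\cdot),M^P_n(x;\cdot)\big)\,\nu^Q_{n-1}(dx)\le q^2 .
\]
\end{enumerate}

\begin{Remark}\label{R1}
Assumption (A1) of \cite{KV16} gives $\sup\ln r_n-\inf\ln r_n\le q$, and this implies (U). Indeed, $\ln\int r_n^\lambda dM_n^P$ vanishes at $\lambda=0$ and $\lambda=1$, and its second derivative is a variance bounded by $q^2/4$.

For the system (\ref{sys}) with independent standard Gaussian noises, (U) holds if $\|b-\tilde b\|^2_\infty+\|h-\tilde h\|_\infty^2\le q^2$. For (H) it is enough that
\[
\sup_n\bE_\bQ\big(|b-\tilde b|^2(X_{n-1})+|h-\tilde h|^2(X_n)\big)\le 2q^2 .
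\]
Conditions of the form (U) are familiar from differential privacy \cite{BS}.
\end{Remark}

\subsection{Main results}

Fix one of (U) and (H). Call a pair $(\bP,\bQ)$ \emph{admissible} if both models belong to $\cM(\beta)$ and the chosen assumption holds. The minimax error is
\[
\cR(\beta,q)=\sup_{\bP\in\cM(\beta)}\ \inf_{\hat\mu}\ \sup_{\bQ:\ (\bP,\bQ)\ \mathrm{admissible}}\ \sup_{n}\ \bE_\bQ\|\hat\mu_n-\mu^Q_n\| .
\]
The algorithm may use $\bP$, $\beta$ and $q$. The first supremum includes the choice of the state and observation spaces. Put
\[
\psi(t)=\sqrt{\ln(e/t)}\quad\text{under (U)},\qquad \psi(t)=t^{-1/2}\quad\text{under (H)},
\]
and define
\begin{equation}\label{omega}
N=\min\{k\ge1:\ q\sqrt k\,\psi(\beta(k))\ge1\},\qquad
\omega=q\sum_{k=0}^{N-1}\frac{\beta(k)\,\psi(\beta(k))}{\sqrt{k+1}} .
\end{equation}

\begin{Theorem}\label{T1}
There are absolute constants $c,C>0$ such that for every rate $\beta$ and every $q\in(0,1]$, under either (U) or (H),
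\begin{equation}\label{main}
c\,\omega\le\cR(\beta,q)\le C\,\omega .
\end{equation}
The upper bound is attained by $\hat\mu_n=\mu^P_{s(n),n}$ with $s(n)=N\max(0,\lfloor n/N\rfloor-1)$. More generally, for $\kappa\ge1$ there is $C_\kappa$, depending only on $\kappa$, such that for every admissible pair
\begin{equation}\label{upper}
\bE_\bQ\|\mu^P_{s,n}-\mu^Q_n\|\le C_\kappa\,\omega+\beta(n-s)\one(s>0)\qquad\text{if }\ 0\le n-s\le\kappa N .
\end{equation}
\end{Theorem}

The optimal algorithm consists of two ordinary filters which are restarted in turn, each after $2N$ steps. Evaluating (\ref{omega}) gives the following.

\begin{Corollary}\label{C1}
\emph{(a)} $\cR(\beta,q)=O(q)$ as $q\to0$ if and only if
\[
\sum_{k\ge1}\beta(k)\sqrt{\frac{\ln(e/\beta(k))}{k}}<\infty\ \ \text{under (U)},\qquad
\sum_{k\ge1}\sqrt{\frac{\beta(k)}{k}}<\infty\ \ \text{under (H)}.
\]
\emph{(b)} If $\beta(k)=e^{-k/T}$, then $\cR\asymp\min(1,q\sqrt T)$ in both cases, uniformly in $T\ge1$.

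\noindent\emph{(c)} If, for some $\alpha,B>0$,
\begin{equation}\label{poly}
\beta(k)=\min(1,Bk^{-\alpha}),
\end{equation}
then as $q\to0$
\[
\text{(U)}:\ \cR\asymp
\begin{cases} q,&\alpha>1/2,\\ q\ln^{3/2}(1/q),&\alpha=1/2,\\ (q^2\ln(1/q))^\alpha,&\alpha<1/2;\end{cases}
\qquad
\text{(H)}:\ \cR\asymp
\begin{cases} q,&\alpha>1,\\ q\ln(1/q),&\alpha=1,\\ q^{2\alpha/(1+\alpha)},&\alpha<1.\end{cases}
\]
\end{Corollary}

In (c) we have $N\asymp q^{-2}/\ln(1/q)$ under (U) and $N\asymp q^{-2/(1+\alpha)}$ under (H). By (\ref{upper}), under (U) the single memory length $\lfloor q^{-2}/\ln(1/q)\rfloor$ therefore gives the optimal order for all $\alpha$ and $B$.

The next theorem shows why the ordinary filter cannot be used.

\begin{Theorem}\label{T2}
Assume (U) and (\ref{poly}). Let $T_q=4\alpha q^{-2}\ln(1/q)$, fix $\varepsilon\in(0,1)$, and let $q\to0$.

\emph{(a)} Let $m=\lfloor(1-\varepsilon)T_q\rfloor$. Uniformly over admissible pairs,
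\[
\sup_n\bE_\bQ\|\mu^P_{(n-m)^+,n}-\mu^Q_n\|\to0,\qquad
\sup_n\bE_\bP\|\mu^P_{(n-m)^+,n}-\mu^P_n\|\le\beta(m).
\]

\emph{(b)} Let $n=\lceil(1+\varepsilon)T_q\rceil$. There are admissible pairs of homogeneous models, with a common signal kernel and Gaussian observation noise, such that for every algorithm
\[
\bE_\bQ\|\hat\mu_n-\mu^Q_n\|\ge1-o(1)-\frac2{\beta(n)}\,\bE_\bP\|\hat\mu_n-\mu^P_n\| .
\]
\end{Theorem}

So the worst-case error of the ordinary filter tends to $0$ up to time $(1-\varepsilon)T_q$, and to its maximal value $1$ at time $(1+\varepsilon)T_q$. Any algorithm which avoids this collapse has, for some $\bP$, an error of order at least $(q^2/\ln(1/q))^\alpha$ when $\bP$ is exact. By (a), a loss of this order is enough.

\begin{Theorem}\label{T3}
Let $0<\alpha\le1/2$. There are $B,c>0$ and a stationary homogeneous model $\bP$ with the following property. For every $q\le1/2$ there are stationary homogeneous models $\bQ_+,\bQ_-$, with the same signal law as $\bP$, such that both pairs $(\bP,\bQ_\pm)$ are admissible for (U) and (\ref{poly}), and for every algorithm and \emph{every} $n\ge q^{-2}$,
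\[
\max_\pm\ \bE_{\bQ_\pm}\|\hat\mu_n-\mu_n^{Q_\pm}\|\ge
\begin{cases}c\,q\ln(1/q),&\alpha=1/2,\\ c\,q^{2\alpha},&\alpha<1/2.\end{cases}
\]
\end{Theorem}

Thus homogeneity and estimation of the model from the data can improve the rates under (U) by logarithmic factors at most.

\begin{Remark}[The setting of \cite{KV16}]\label{R2}
Let a homogeneous signal in $\mathbb R^d$ satisfy the local mixing condition (A2) of \cite{KV16}, that is, (\ref{mix}) below on every ball. Let its return times to a ball $K_0$ satisfy (\ref{ret}). Suppose also that for each $j$ the laws $Q^j(x,\cdot)$, $x\in K_0$, form a tight family. By dominated convergence, (\ref{small}) then holds for a large ball $K$. Lemmata \ref{L1} and \ref{L2} give (F) with a rate (\ref{poly}) for \emph{every} observation density.

If both signals are of this kind with $\alpha>1/2$, then (A1) yields the bound $Cq$ for the limited memory filter. Neither positivity of the densities (A3) nor small influence of the observations (A5) is used.
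\end{Remark}

\begin{Remark}[Local perturbations]\label{R3}
Let $K$ be a set of triples $(x,x',y)$ with sections $K_x$. Suppose that on $K_x$ the measures $M^Q_n(x;\cdot)$ and $M^P_n(x;\cdot)$ agree within a factor $e^{q_K}$, where $q_K\le1$. Assume nothing about the perturbation outside $K$, and put
\[
\eta_K=\sup_n\int\big(M^Q_n+M^P_n\big)(x;K_x^c)\,\nu^Q_{n-1}(dx).
\]
The left side of (H) is then at most $q_K^2+\eta_K$. If both models are in $\cM(\beta)$ and $\sum\sqrt{\beta(k)/k}<\infty$, the limited memory filter has error at most $C(\beta)(q_K+\sqrt{\eta_K})$ at all times. This is a local bound of the kind asked for in Remark 4 of \cite{KV16}, with a different algorithm and a different remainder.
\end{Remark}

\subsection{Auxiliary results}

The first two lemmata serve only to verify (F). Lemma \ref{L1} is a version of the doubling argument of \cite{KV08}; see also \cite{DMR}. Lemma \ref{L2} is a truncation estimate of Fuk--Nagaev type.

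\begin{Lemma}\label{L1}
Let the kernels $\Psi_n$ have densities with respect to $\sigma$-finite measures. Suppose that for a nonempty set $K$ and a constant $L\ge1$,
\begin{equation}\label{mix}
Q_n(x,A)\le L\,Q_n(\tilde x,A)\qquad(x,\tilde x\in K,\ A\subset K,\ n\ge1),
\end{equation}
and that for all $s\ge0$ and $k\ge1$,
\begin{equation}\label{occ}
\bQ\big(\#\{l\in[s,s+k]:X_l\notin K\}>k/8\big)\le\gamma(k).
\end{equation}
Then both expectations in (F) for the model $\bQ$ are at most $2\gamma(k)+(1-L^{-4})^{k/2}$, where $k=n-s$.
\end{Lemma}

\begin{Lemma}\label{L2}
Let the signal be homogeneous, $K_0\subset K$, and $\tau=\inf\{n\ge1:X_n\in K_0\}$. Suppose that for some $\alpha,B_0>0$ and all $t>0$, $x\in K_0$,
\begin{gather}
\bQ_x(\tau>t)\le B_0t^{-1-\alpha},\qquad \bQ_{\mu_0}(\tau>t)\le B_0t^{-\alpha},\label{ret}\\
\bE_x\#\{0<j<\tau:X_j\notin K\}\le1/32.\label{small}
\end{gather}
Then (\ref{occ}) holds with $\gamma(k)=O(k^{-\alpha})$.
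\end{Lemma}

\begin{Lemma}\label{L3}
\emph{(a)} For a model in $\cM(\beta)$ and $s\le j\le n$,
\[
\bE\|\mu_{s,n}-\mu_{j,n}\|\le\beta(n-j),\qquad \bE\|\bar\mu_{j,n}-\mu_{s,n}\|\le2\beta(n-j).
\]
\emph{(b)} In any model, if $X_s$ equals a fixed point with probability at least $1-p$, then both expectations in (F) are at most $2p$.
\end{Lemma}

The next lemma is known \cite{Jay,FHQR}. We include a short proof.

\begin{Lemma}\label{L4}
Let $G,G'$ be laws of a finite random sequence with a common starting point. Let $h_l$ be the squared Hellinger distance between their $l$-th transition kernels, a function of the past. Then $H^2(G,G')\le10\sum_l\bE_Gh_l$.
\end{Lemma}

For the last lemma, fix $s\le n$ and put $\sigma=\nu^P_s\wedge\nu^Q_s$. For $s\le j\le n$, let $G_j$ be the sub-probability measure on trajectories $(X_{s:n},Y_{s+1:n})$ which starts from $\sigma$, uses the exact kernels on the steps $s+1,\dots,j$, and uses the wrong kernels afterwards. Let $\cF_j$ be generated by $(X_{s:j},Y_{s+1:j})$. Write $I(t)=t\psi(t)$. On $(0,1]$ the function $I$ increases, while $\psi$ decreases and is at least $1$.

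\begin{Lemma}\label{L5}
Assume (U) or (H). Let $t\in(0,1]$ satisfy $(n-s)q^2\psi(t)^2\le2\kappa$. Let $\varphi$ be a function of the trajectory with $|\varphi|\le1$ and $\bE_\bP|\varphi|\le2t$. Then
\[
|G_j\varphi-G_i\varphi|\le C_\kappa\,q\sqrt{j-i}\;I(t),\qquad s\le i<j\le n .
\]
\end{Lemma}

\section{Proofs of auxiliary Lemmata}\label{S3}

We use the following standard consequence of the measurable Radon--Nikodym theorem. For probability kernels $\mu_z,\nu_z$ on a standard Borel space, there is a measurable $f(x,z)\in[0,1]$ with $\|\mu_z-\nu_z\|=(\mu_z-\nu_z)f(\cdot,z)$. We call such an $f$ \emph{optimal}.

\medskip\noindent{\em Proof of Lemma \ref{L1}.}
Let $X,\tilde X$ be conditionally independent copies of $X_{s:n}$ given $Y=Y_{s+1:n}$. Given $Y=y$, each has a law proportional to
\[
\nu_s(dx_s)\prod_{l=s+1}^nQ_l(x_{l-1},dx_l)\Psi_l(x_l,y_l).
\]
Fix $x_*\in K$ and put $\lambda_l=Q_l(x_*,\cdot\cap K)$. On $K\times K$ we have $Q_l(x,dx')=g_l(x,x')\lambda_l(dx')$ with $L^{-1}\le g_l\le L$. Call step $l$ \emph{good} if $X_{l-1},X_l,\tilde X_{l-1},\tilde X_l$ all lie in $K$. Given $(X,\tilde X,Y)$, mark the good steps independently with probabilities
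\[
\frac{L^{-2}}{g_l(X_{l-1},X_l)\,g_l(\tilde X_{l-1},\tilde X_l)}\in[L^{-4},1].
\]
On the event that $l$ is the first marked step, the two transitions at step $l$ contribute the factor
\[
L^{-2}\one_K(x_{l-1})\one_K(\tilde x_{l-1})\lambda_l(dx_l)\lambda_l(d\tilde x_l).
\]
The joint law on this event is therefore invariant under exchanging the two paths from time $l$ on. Hence, with $f$ optimal,
\[
\bE\|\bar\mu_{s,n}-\mu_{s,n}\|=\bE\big[f(X_n,X_s,Y)-f(\tilde X_n,X_s,Y)\big]\le\Pr(\text{no step is marked}).
\]
Each copy has the law of the signal. Outside an event of probability at most $2\gamma(k)$, each is out of $K$ at most $k/8$ times, and then at least $k/2$ steps are good. This bounds the second expectation in (F). The first is the special case of constant observations. \qed

\medskip\noindent{\em Proof of Lemma \ref{L2}.}
Let $T$ be the first visit to $K_0$ at or after time $s$. Decomposing by the last visit before $s$, if there is one, we get
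\[
\bQ(T-s>k/16)\le B_0(k/16)^{-\alpha}+\sum_{j\ge1}B_0(j+k/16)^{-1-\alpha}=O(k^{-\alpha}).
\]
Let $\zeta_1,\dots,\zeta_k$ be the times spent outside $K$ during the first $k$ excursions from $K_0$ after $T$. It remains to bound $\bQ(\sum\zeta_i>k/16)$.

Put $a=\min(\alpha,1)/2$, $\delta=a/(64\alpha)$ and $\theta=32\alpha k^{-1}\ln k$. By (\ref{ret}), $\bQ(\max\zeta_i>\delta k)=O(k^{-\alpha})$. Given the past, $\zeta'_i=\min(\zeta_i,\delta k)$ has mean at most $1/32$. Its second moment is at most $Ck^{1-a}$, because $\bE_x\tau^{1+a}$ is bounded on $K_0$. Since $e^u\le1+u+u^2e^u$ for $u\ge0$ and $e^{\theta\delta k}=k^{a/2}$,
\[
\bE\, e^{\theta\sum\zeta'_i}\le\exp\big(\theta k/32+C\theta^2k^{2-a/2}\big)\le C'e^{\theta k/32}.
\]
So $\bQ(\sum\zeta'_i>k/16)\le C'e^{-\theta k/32}=C'k^{-\alpha}$. \qed

\medskip\noindent{\em Proof of Lemma \ref{L3}.}
(a) By the Markov property, $\bar\mu_{j,n}$ is also the law of $X_n$ given $(X_{s:j},Y_{s+1:n})$. Therefore
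\[
\mu_{s,n}-\mu_{j,n}=\bE[\bar\mu_{j,n}-\mu_{j,n}\mid Y_{s+1:n}].
\]
Convexity of the norm gives the first bound, and the triangle inequality gives the second.

(b) Let $\mu^\circ$ be $\bar\mu_{s,n}$ evaluated at that fixed point. It depends only on $Y_{s+1:n}$, and $\bE\|\bar\mu_{s,n}-\mu^\circ\|\le p$. By convexity, $\bE\|\mu_{s,n}-\mu^\circ\|\le p$ as well. The same argument applies without observations. \qed

\medskip\noindent{\em Proof of Lemma \ref{L4}.}
Let the steps be $1,\dots,n$, work under $G$, and put $S=\sum_l\bE h_l$. Let $Z_l^2$ be the product of the first $l$ one-step likelihood ratios of $G'$ to $G$, with singular parts discarded. Then $Z_0=1$, the process $Z^2$ is a supermartingale,
\[
\bE[Z_l\mid\text{past}]=Z_{l-1}(1-h_l/2),\qquad H^2(G,G')=2(1-\bE Z_n).
\]
Let $T=n\wedge\inf\{l:Z_l\ge2\}$. We have
\[
1-\bE Z_T=\sum_l\bE[\one(T\ge l)Z_{l-1}h_l/2]\le S,\qquad \bE(Z_T-1)^2\le2-2\bE Z_T\le2S .
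\]
Since $z\le2(z-1)^2$ for $z\ge2$, it follows that $\bE Z_n\ge\bE Z_T-\bE[Z_T;Z_T\ge2]\ge1-5S$. \qed

\medskip\noindent{\em Proof of Lemma \ref{L5}.}
Put $v=q\sqrt{j-i}$.

\emph{Case (U).} Let $L_j=\prod_{s<l\le j}r_l$. The density of $G_j$ with respect to $\bP$ is $L_j\,d\sigma/d\nu^P_s$, so
\[
|G_j\varphi-G_i\varphi|\le\bE_\bP\big[|L_j-L_i|\,|\varphi|\big].
\]
Take $p=2\ln(e/t)\ge2$, so that $p(n-s)q^2\le4\kappa$. With norms taken under $\bP$,
\[
\|\varphi\|_{p/(p-1)}\le(2t)^{1-1/p}\le2\sqrt e\,t,\qquad \|L_i\|_p\le e^{(p-1)(i-s)q^2/2}\le e^{2\kappa}.
\]
Let $W=\ln(L_j/L_i)$. Iterating (U) with the exponents $\pm\lambda$ gives $\bE_\bP[e^{\lambda|W|}\mid\cF_i]\le2e^{\lambda^2v^2}$ for $\lambda\ge1$. Also $|e^W-1|\le|W|e^{|W|}$, and $|W|^p\le(p/\theta)^pe^{\theta|W|}$ for every $\theta>0$. Choosing $\theta=\sqrt p/v$, we obtain
\[
\bE_\bP\big[|e^W-1|^p\mid\cF_i\big]\le2(v\sqrt p)^pe^{(\theta+p)^2v^2}\le2\big(v\sqrt p\;e^{2+8\kappa}\big)^p .
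\]
Thus $\|L_j-L_i\|_p\le C_\kappa v\psi(t)$, and H\"older's inequality gives the claim.

\emph{Case (H).} Apply Lemma \ref{L4} for each starting point, and integrate with respect to $\sigma\le\nu^Q_s$. This gives $H^2(G_j,G_i)\le10(j-i)q^2$ for all $i\le j$. Since $G_s\le\bP$ and $|\varphi|\le1$, for every $l$ we have
\[
\|\varphi\|_{L^2(G_l)}\le\|\varphi\|_{L^2(G_s)}+H(G_l,G_s)\le\sqrt{2t}+\sqrt{20\kappa t}.
\]
By the Cauchy--Schwarz inequality,
\[
|G_j\varphi-G_i\varphi|\le H(G_j,G_i)\big(\|\varphi\|_{L^2(G_i)}+\|\varphi\|_{L^2(G_j)}\big)\le C_\kappa v\sqrt t .
\]
Here $\sqrt t=I(t)$, so the lemma is proved. \qed

\section{Proof of Theorem \ref{T1}}\label{S4}

Steps 2--4 prove the upper bound and steps 5--8 the lower bound.

\medskip\noindent{\bf 1. Dyadic form of $\omega$.}
By the definition of $N$ and monotonicity,
\begin{equation}\label{facts}
q\sqrt{k+1}\,\psi(\beta(k))\le\sqrt2\quad(0\le k<N),\qquad
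\beta(N)\le q\sqrt N\,I(\beta(N-1))\le\omega .
\end{equation}
Let $k_i=2^i-1$ and $\beta_i=\beta(k_i)$, and let $J$ be the largest $i$ with $k_i<N$. Then
\begin{equation}\label{dyad}
\omega\le q\sum_{i=0}^J2^{i/2}I(\beta_i)\le2\omega .
\end{equation}
For the first inequality, group the terms of (\ref{omega}) by $k_i\le k<k_{i+1}$. For the second, group them by $k_{i-1}<k\le k_i$.

\medskip\noindent{\bf 2. The estimate on one window.}
Let the pair be admissible and $n-s\le\kappa N$. Write $Y=Y_{s+1:n}$. For a measurable $f$ with values in $[0,1]$, let
\begin{equation}\label{Phi}
\Phi=f(X_n)-\nu^P_nf\qquad\text{or}\qquad\Phi=f(X_n,Y)-\mu^P_{s,n}f(\cdot,Y).
\end{equation}
In both cases $|\Phi|\le1$ and $\bE_\bP\Phi=0$. We claim that
\begin{equation}\label{window}
|G_n\Phi-G_s\Phi|\le C_\kappa\,\omega .
\end{equation}

Let $\varphi_j$ be obtained from $\Phi$ by integrating out the steps $j+1,\dots,n$ with the wrong kernels. It is a version of $\bE_\bP[\Phi\mid\cF_j]$ defined everywhere, and $G_l\Phi=G_l\varphi_j$ for $l\le j$. In the second case of (\ref{Phi}),
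\[
\varphi_j=\bE_\bP\big[(\bar\mu^P_{j,n}-\mu^P_{s,n})f(\cdot,Y)\mid\cF_j\big]\qquad\bP\text{-a.s.}
\]
So $\bE_\bP|\varphi_j|\le2\beta(n-j)$ by Lemma \ref{L3}(a). In the first case the same bound follows directly from (F).

With $j_i=\max(s,n-k_i)$, we have
\[
G_n\Phi-G_s\Phi=\sum_{i:\ 2^i\le n-s}\big(G_{j_i}\varphi_{j_i}-G_{j_{i+1}}\varphi_{j_i}\big),\qquad j_i-j_{i+1}\le2^i .
\]
Apply Lemma \ref{L5} to the $i$-th term with $t=\beta(\min(k_i,N-1))$. This is allowed, since by (\ref{facts})
\[
(n-s)q^2\psi(t)^2\le\kappa Nq^2\psi(\beta(N-1))^2\le2\kappa .
\]
By (\ref{dyad}), the terms with $i\le J$ add up to at most $2C_\kappa\omega$. The remaining terms add up to at most $4C_\kappa q\sqrt{\kappa N}\,I(\beta(N-1))\le4C_\kappa\sqrt\kappa\,\omega$. This proves (\ref{window}), with a new constant.

\medskip\noindent{\bf 3. The laws of the two signals stay close.}
Let $d_n=\|\nu^P_n-\nu^Q_n\|$. The measure $\sigma$ has mass $1-d_s$. Use the first function in (\ref{Phi}). For $n\le N$ take $s=0$; then (\ref{window}) gives $d_n\le C\omega$. For $n>N$ take $s=n-N$. Since $\sigma$ is dominated by both $\nu^P_s$ and $\nu^Q_s$, assumption (F) for the two models gives
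\[
|G_s\Phi|\le\beta(N),\qquad\big|G_n\Phi-(1-d_s)(\nu^Q_nf-\nu^P_nf)\big|\le\beta(N).
\]
Together with (\ref{window}) and (\ref{facts}), this yields an absolute constant $A$ such that
\[
d_n\le A\omega\quad(n\le N),\qquad(1-d_{n-N})\,d_n\le A\omega\quad(n>N).
\]
If $A\omega\le1/4$, induction gives $d_n\le2A\omega\le1/2$ for all $n$. Otherwise $d_n\le1\le4A\omega$. In either case
\begin{equation}\label{marg}
\sup_nd_n\le4A\omega .
\end{equation}

\medskip\noindent{\bf 4. The upper bound.}
Use the second function in (\ref{Phi}), with $f$ optimal for $\mu^Q_{s,n}-\mu^P_{s,n}$. On trajectories $(X_{s:n},Y)$, both $\bQ-G_n$ and $\bP-G_s$ are nonnegative measures of mass $d_s$. Hence
\[
\bE_\bQ\|\mu^Q_{s,n}-\mu^P_{s,n}\|=\bE_\bQ\Phi-\bE_\bP\Phi\le G_n\Phi-G_s\Phi+2d_s\le(C_\kappa+8A)\,\omega .
\]
By Lemma \ref{L3}(a), $\bE_\bQ\|\mu^Q_n-\mu^Q_{s,n}\|\le\beta(n-s)\one(s>0)$. This proves (\ref{upper}). For $s=s(n)$ we have $n-s<2N$, and $n-s\ge N$ whenever $s>0$. Since $\beta(N)\le\omega$, the upper bound in (\ref{main}) follows.

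\medskip\noindent{\bf 5. Reduction of the lower bound to two models.}
We use Le Cam's two-point method. If $(\bP,\bQ)$ is admissible, then so is $(\bP,\bP)$. Let $\bP^Y,\bQ^Y$ be the laws of $Y_{1:n}$. Adding the errors of an algorithm under $\bP$ and $\bQ$ and using the triangle inequality, we get
\begin{equation}\label{two}
2\cR\ge\int\|\mu^P_n-\mu^Q_n\|\,d(\bP^Y\wedge\bQ^Y).
\end{equation}
Put $\theta=q/100$. Take constant observations and independent signs $X_n$, $n\ge1$, with mean $0$ under $\bP$ and mean $\theta$ under $\bQ$. This pair is admissible for both (U) and (H), so
\begin{equation}\label{triv}
\cR\ge q/400 .
\end{equation}
If $J=0$, then $\omega=q$ and we are done. Let $J\ge1$, and define
\[
p_i=e^{-3}(\beta_i-\beta_{i+1})\quad(1\le i<J),\qquad p_J=e^{-3}\beta_J,\qquad a_i=q\,2^{i/2}\psi(\beta_i).
\]
Then $\sum_{j\ge i}p_j=e^{-3}\beta_i$, and $a_i\le\sqrt2$ by (\ref{facts}). Since $\psi(\beta_i)$ is non-decreasing in $i$, (\ref{dyad}) gives
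\[
\omega\le q+e^3\sum_{j=1}^Jp_j\sum_{i=1}^jq\,2^{i/2}\psi(\beta_i)\le q+4e^3\sum_{j=1}^Jp_ja_j .
\]
In view of (\ref{triv}), it remains to show that
\begin{equation}\label{goal}
\sum_{i=1}^Jp_ia_i\le C\cR .
\end{equation}

\medskip\noindent{\bf 6. Models with one component for each scale.}
Let $n=k_J$. Split the times $1,\dots,n$ into the blocks
\[
B_i=(n-k_i,\,n-k_{i-1}],\qquad m_i=\#B_i=2^{i-1},\qquad1\le i\le J .
\]
Each of our models is a product of independent signal--observation pairs, one for each $i$ with $p_i>0$. The $i$-th component has the following properties.
\begin{itemize}
\item At times outside $(n-k_i,n]$, its signal is in a fixed state $\circ$.
\item At every time, its signal is in the state $\circ$ with probability at least $1-p_i$.
\item At times outside $B_i$, its observations are constant and its kernels are the same in the two models.
\end{itemize}
Such a product belongs to $\cM(\beta)$. Indeed, all measures in (F) are products, so each expectation in (F) is at most the sum of those of the components. Consider two times at distance $k$. The $i$-th component contributes zero unless both times lie in $(n-k_i,n]$, which requires $k<k_i$. In that case it contributes at most $2p_i$, by Lemma \ref{L3}(b). Finally,
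\[
\sum_{i:\ k_i>k}2p_i\le2e^{-3}\beta(k)\le\beta(k).
\]
Since the blocks are disjoint, at most one component is perturbed on each step.

\medskip\noindent{\bf 7. The lower bound under (H).}
All observations are constant. The $i$-th signal has two states, $\circ$ and $\bullet$. On each step of $B_i$ it jumps from $\circ$ to $\bullet$ with probability $\rho_i=p_i/m_i$ under $\bP$, and $(1-a_i/2)\rho_i$ under $\bQ$. It makes no other moves until time $n+1$, when it is reset to $\circ$. Bounding $H^2$ by the $\chi^2$ divergence, on a step of $B_i$ we get
\[
H^2\le\frac{a_i^2\rho_i}{4(1-\rho_i)}\le\frac{a_i^2\rho_i}2=\frac{q^2p_i}{\beta_i}\le q^2 .
\]
So the pair is admissible. Let $\Gamma$ be the event that all components are in the state $\circ$ at time $n$. Then $\bP(\Gamma)\ge1-\sum p_i\ge1/2$, and
\[
\frac{\bQ(\Gamma)}{\bP(\Gamma)}\ge\prod_i(1+a_i\rho_i/2)^{m_i}\ge1+\frac12\sum_ip_ia_i .
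\]
Now (\ref{two}) gives (\ref{goal}).

\medskip\noindent{\bf 8. The lower bound under (U).}
Here the signal will occasionally imitate a rare fluctuation of the observation noise. The probability of such a fluctuation is especially sensitive to a bias in the noise, and this produces the logarithm in $\psi$.

Let $u_i$ be the uniform distribution on $[-1,1]^{B_i}$, and let $S(w)=\sum_{l\in B_i}\operatorname{sgn}w_l$. Put
\[
\ell_i=\min\big(m_i,\lfloor\tfrac13\ln(e^3/\beta_i)\rfloor\big)\ge1,\qquad z_i=\sqrt{m_i\ell_i/8}.
\]
By the Paley--Zygmund inequality and symmetry, a sum of $g$ independent fair signs is at least $\sqrt g/2$ with probability at least $3/32>e^{-3}$. Split $B_i$ into $\ell_i$ groups, each of size at least $m_i/(2\ell_i)$. We obtain
\[
u_i(S\ge z_i)\ge e^{-3\ell_i}\ge e^{-3}\beta_i\ge p_i .
\]
So we can choose a Borel set $A_i\subset\{S\ge z_i\}$ with $u_i(A_i)=p_i$.

The $i$-th signal has the same law in both models. On the first step of $B_i$, with probability $p_i$, it jumps from $\circ$ to a uniformly chosen word $w\in A_i$. It then does not move until time $n+1$, when it is reset to $\circ$. At time $l\in B_i$, the state $w$ emits the observation $w_l$. The state $\circ$ emits a point of $[-1,1]$ with density $1/2$ under $\bP$, and with density $(1-\theta\operatorname{sgn}y)/2$ under $\bQ$. The oscillation of $\ln r_l$ is at most $\ln\frac{1+\theta}{1-\theta}\le q$. So the pair is admissible by Remark \ref{R1}.

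The laws $\bP_i,\bQ_i$ of the observations in $B_i$ have the following densities with respect to $u_i$:
\[
(1-p_i)+\one_{A_i},\qquad(1-p_i)\Lambda+\one_{A_i},\qquad\text{where }\ \Lambda=\prod_{l\in B_i}(1-\theta\operatorname{sgn}y_l)\le e^{-\theta S}.
\]
If the observed word lies in $A_i$, the posterior odds that the $i$-th signal is in the state $\circ$ at time $n$ are $1-p_i$ under $\bP$ and $(1-p_i)\Lambda$ under $\bQ$. For such observations,
\begin{equation}\label{gap}
\|\mu^P_n-\mu^Q_n\|\ge\frac{(1-p_i)(1-\Lambda)}{(2-p_i)(1+(1-p_i)\Lambda)}\ge\frac{1-e^{-\theta z_i}}8\ge\frac{\min(1,\theta z_i)}{16}.
\end{equation}

Let $E_i$ be the event that the word observed in $B_i$ lies in $A_i$, while for each $j\ne i$ the word observed in $B_j$ lies outside $A_j$. These events are disjoint. Clearly $(\bP_i\wedge\bQ_i)(A_i)\ge p_i$. Since $q2^{J/2}\le\sqrt2$, we have $\theta^2m_j\le1$, and in the block $B_j$
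\[
\int(\Lambda-1)^2du_j=(1+\theta^2)^{m_j}-1\le2\theta^2m_j .
\]
Therefore $(\bP_j\wedge\bQ_j)(A_j^c)\ge1-2p_j-\theta\sqrt{m_j}$. Moreover,
\[
\sum_j(2p_j+\theta\sqrt{m_j})\le2e^{-3}+4\theta2^{J/2}\le1/2 .
\]
The measure $\bP^Y\wedge\bQ^Y$ dominates the product of the measures $\bP_j\wedge\bQ_j$. So it gives $E_i$ mass at least $p_i/2$. By (\ref{two}) and (\ref{gap}),
\begin{equation}\label{sumlow}
\sum_ip_i\min(1,\theta z_i)\le64\,\cR .
\end{equation}

If $\psi(\beta_i)^2\le m_i$, then $\ell_i\ge\psi(\beta_i)^2/6$. As $a_i\le\sqrt2$, this gives $\min(1,\theta z_i)\ge c\,a_i$ with an absolute $c>0$. By (\ref{sumlow}), these indices contribute at most $C\cR$ to the sum in (\ref{goal}). For the other indices $\beta_i<e^{1-m_i}$, so their contribution is at most
\[
q\sum_{i\ge1}2^{i/2}I(e^{1-m_i})\le Cq\le400\,C\,\cR
\]
by (\ref{triv}). This proves (\ref{goal}), and Theorem \ref{T1} is proved. \qed

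\begin{Remark}
The models of steps 6--8 become homogeneous if time is included in the state, which affects neither (F) nor (U) nor (H). In step 8 the signal law is known exactly. The examples for (U) have $\sup\ln r_l-\inf\ln r_l\le q$, so (\ref{main}) remains true when (U) is replaced by this stronger condition in the Birkhoff metric.
\end{Remark}

\section{Proofs of Theorems \ref{T2} and \ref{T3}}\label{S5}

{\em Proof of Theorem \ref{T2}.}

\medskip\noindent{\bf 1.} We prove (a). Its second assertion follows from Lemma \ref{L3}(a). For the first, note that $\omega\to0$, that $m\ge N$ for small $q$, and that
\[
\ln(1/\beta(N))=(2\alpha+o(1))\ln(1/q).
\]
Put $s=(n-m)^+$ and $j=(n-N)^+$. By (\ref{upper}) and (\ref{facts}), $\bE_\bQ\|\mu^P_{j,n}-\mu^Q_n\|\le C\omega$. It remains to estimate $D=\|\mu^P_{s,n}-\mu^P_{j,n}\|$, a function of $Y_{s+1:n}$. It vanishes if $j=0$, and otherwise $\bE_\bP D\le\beta(N)$ by Lemma \ref{L3}(a).

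Fix $\lambda>1$ with $1/\lambda>1-\varepsilon$, and let $L_n=\prod_{s<l\le n}r_l$. By H\"older's inequality and (U),
\[
\bE_\bQ D\le d_s+\bE_\bP[L_nD]\le d_s+\exp\Big\{(\lambda-1)\Big(\frac{mq^2}2-\frac1\lambda\ln\frac1{\beta(N)}\Big)\Big\}.
\]
The first term tends to zero uniformly by (\ref{marg}). So does the second, because $mq^2/2\le2\alpha(1-\varepsilon)\ln(1/q)$.

\medskip\noindent{\bf 2.} We prove (b). Put $p=\beta(n)/2$. In both models let $X_0=n+1$ with probability $p$, let $X_0=0$ otherwise, and let $X_l=(X_{l-1}-1)^+$. With independent standard Gaussian $V_l$, let
\[
Y_l=q\one(X_l>0)+V_l\quad\text{under }\bP,\qquad Y_l=q+V_l\quad\text{under }\bQ .
\]
Assumption (U) holds. For two times at distance $k>n$ the expectations in (F) vanish. For $k\le n$ they are at most $2p\le\beta(k)$, by Lemma \ref{L3}(b). So the pair is admissible.

The exact filter gives the event $\{X_n>0\}$ probability $p\to0$. The wrong filter gives it the log-odds
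\[
\ln\frac p{1-p}+q\sum_{l=1}^nY_l-\frac{nq^2}2 .
\]
Under $\bQ$ this variable is Gaussian, with mean $(2\alpha\varepsilon+o(1))\ln(1/q)$ and variance $nq^2=O(\ln(1/q))$. It tends to $+\infty$ in probability, so $\bE_\bQ\|\mu^P_n-\mu^Q_n\|\to1$. Finally $\bP^Y\ge p\,\bQ^Y$, whence
\[
\bE_\bQ\|\hat\mu_n-\mu^P_n\|\le p^{-1}\bE_\bP\|\hat\mu_n-\mu^P_n\| .
\]
The triangle inequality completes the proof. \qed

\bigskip\noindent{\em Proof of Theorem \ref{T3}.}
Take a stationary renewal process with integer lifetimes $\tau\ge1$, where $\Pr(\tau>k)=c_0k^{-1-\alpha}$ for $k\ge1$. Choose $c_0>0$ so small that $\bE\tau\le1+1/32$. Let $X_n=(U_n,S_n)$, where $U_n$ is the time since the last renewal and $S_n$ is a fair sign drawn afresh at each renewal. Let
\[
Y_n=(U_n,Z_n),\qquad Z_n=\vartheta S_n+V_n,
\]
with independent standard Gaussian $V_n$. The models $\bP$ and $\bQ_\pm$ correspond to $\vartheta=0$ and $\vartheta=\pm q$. Assumption (U) holds. Lemmata \ref{L1} and \ref{L2} apply with $K=K_0=\{0\}\times\{\pm1\}$ and $L=1$. They give (F) with a rate (\ref{poly}) which does not depend on $q$.

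By the symmetry $S\mapsto-S$, the observations have the same law under $\bQ_+$ and $\bQ_-$. Let $\Sigma$ be the sum of the last $g=\min(U_n+1,n)$ values of $Z$. The posterior mean of $S_n$ under $\bQ_\pm$ is $\pm\tanh(q\Sigma)$, so
\[
\|\mu^{Q_+}_n-\mu^{Q_-}_n\|=|\tanh(q\Sigma)| .
\]
Given the signal, $\Sigma$ is Gaussian with variance $g$. Hence $|\Sigma|\ge\sqrt g/2$ with conditional probability at least $1/2$. For $n\ge q^{-2}$, the sum of the errors of any algorithm under $\bQ_+$ and $\bQ_-$ is therefore at least
\[
\bE|\tanh(q\Sigma)|\ge c\,\bE\min\big(1,q\sqrt{U_n+1}\big)\ge c'\sum_{k\ge1}k^{-1-\alpha}\min(1,q\sqrt k).
\]
The last sum is of order $q\ln(1/q)$ for $\alpha=1/2$, and of order $q^{2\alpha}$ for $\alpha<1/2$. \qed

\begin{thebibliography}{99}

\bibitem{AHT} M.~Al-Jarrah, B.~Hosseini, A.~Taghvaei, Data-driven approximation of stationary nonlinear filters with optimal transport maps, arXiv:2403.15630.

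\bibitem{AZ} R.~Atar, O.~Zeitouni, Exponential stability for nonlinear filtering, {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 33 (1997), 697--725.

\bibitem{BK} A.~Budhiraja, H.~J.~Kushner, Robustness of nonlinear filters over the infinite time interval, {\em SIAM J. Control Optim.} 36 (1998), 1618--1637.

\bibitem{BS} M.~Bun, T.~Steinke, Concentrated differential privacy: simplifications, extensions, and lower bounds, {\em Theory of Cryptography (TCC 2016-B)}, 635--658.

\bibitem{CvH} P.~Chigansky, R.~van Handel, Model robustness of finite state nonlinear filtering over the infinite time horizon, {\em Ann. Appl. Probab.} 17 (2007), 688--715.

\bibitem{DMG} P.~Del Moral, M.~Gerber, A perturbation theory for Feynman--Kac models and their particle interpretations, arXiv:2610.21587.

\bibitem{DG} P.~Del Moral, A.~Guionnet, On the stability of interacting processes with applications to filtering and genetic algorithms, {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 37 (2001), 155--194.

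\bibitem{DMR} R.~Douc, E.~Moulines, Y.~Ritov, Forgetting of the initial condition for the filter in general state-space hidden Markov chain: a coupling approach, {\em Electron. J. Probab.} 14 (2009), 27--49.

\bibitem{FHQR} D.~J.~Foster, Y.~Han, J.~Qian, A.~Rakhlin, Online estimation via offline estimation: an information-theoretic framework, {\em NeurIPS} 2024.

\bibitem{GACM} F.~Gonz\'alez, \"O.~D.~Akyildiz, D.~Crisan, J.~M\'iguez, An operator-theoretic analysis of nonlinear filtering under model misspecification, arXiv:2607.11378.

\bibitem{vH} R.~van Handel, Uniform time average consistency of Monte Carlo particle filters, {\em Stochastic Process. Appl.} 119 (2009), 3835--3861.

\bibitem{Jay} T.~S.~Jayram, Hellinger strikes back: a note on the multi-party information complexity of AND, {\em APPROX--RANDOM} 2009, 562--573.

\bibitem{Jaz} A.~H.~Jazwinski, Limited memory optimal filtering, {\em IEEE Trans. Automat. Control} 13 (1968), 558--563.

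\bibitem{KY} A.~D.~Kara, S.~Y\"uksel, Near optimality of finite memory feedback policies in partially observed Markov decision processes, {\em J. Mach. Learn. Res.} 23 (2022).

\bibitem{KV08} M.~L.~Kleptsyna, A.~Yu.~Veretennikov, On discrete time ergodic filters with wrong initial data, {\em Probab. Theory Related Fields} 141 (2008), 411--444.

\bibitem{KV16} M.~L.~Kleptsyna, A.~Yu.~Veretennikov, On robustness of discrete time optimal filters, {\em Math. Methods Statist.} 25 (2016), 207--218.

\bibitem{LGO} F.~Le Gland, N.~Oudjane, Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters, {\em Ann. Appl. Probab.} 14 (2004), 144--187.

\bibitem{LN} B.~C.~Levy, R.~Nikoukhah, Robust state space filtering under incremental model perturbations subject to a relative entropy tolerance, {\em IEEE Trans. Automat. Control} 58 (2013), 682--695.

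\bibitem{MD} J.~W.~Miller, D.~B.~Dunson, Robust Bayesian inference via coarsening, {\em J. Amer. Statist. Assoc.} 114 (2019), 1113--1125.

\bibitem{PT} S.~Park, S.~Tu, Short-context prediction in continuous-state dynamical systems, arXiv:2612.21956.

\end{thebibliography}

\end{document}
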